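# Certifying Robustness Directly from Privacy Profiles: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saxena, Schuchardt, Scholten and Günnemann showed that the privacy profiles of a randomized mechanism certify a smoothed classifier against joint perturbations of training and test data. Their proof first develops the equivalence between privacy profiles and $f$-DP for asymmetric relations, and then applies an $f$-DP certificate. We prove their theorem at full strength from the definition of a privacy profile, by applying a one-line inequality to two tests and adding the results. The argument adapts the original robustness proof of Lecuyer et al. It uses no tradeoff functions, convex analysis or Neyman–Pearson lemma. We also give a short proof of the equivalence, which the certificate no longer needs.

## 1 Introduction

A backdoor adversary changes both the training set and the test input. Randomized smoothing [2, 3] can defend against such an adversary if training and inference are both randomized, but the two sources of randomness must then be analyzed together. Privacy profiles suit this task because they can be composed numerically. The main theorem of Saxena et al. [1, Theorem 4.1] converts these profiles into a multi-class robustness certificate. It also allows the threat model to be split into asymmetric pieces, each with its own profile.

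The statement mentions only profiles and class probabilities, but its proof passes through hypothesis testing. After six auxiliary lemmas, it identifies the optimal tradeoff function as a biconjugate. It then inverts that function using Blackwell's theorem and recovers it from the profile by strong Lagrangian duality. Finally, it invokes the $f$-DP certificate of Lyu et al. [5]. This leads us to ask:

*Does the certificate already follow from the definition of a privacy profile?*

It does. The profile gives a lower bound on the perturbed expectation of any $[0,1]$-valued test. It suffices to apply that bound to the top class and to the complement of a competing class.

**Contributions.** We give a direct proof of the full certificate (Theorem 4.1), which has two displayed formulas and relies on no lemma or cited result. Separately, we prove the asymmetric primal–dual equivalence of [1], including the existence of the optimal tradeoff function, by a supporting-line argument (Theorem 4.3). Both statements are from [1], and the ingredients are credited below. Our contribution is the shorter derivation.

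## 2 Related Work

**Certification via Differential Privacy.** Our model is the argument of Lecuyer et al. [2, Lemma 1 and Proposition 1], who bound expected scores under $(\varepsilon,\delta)$-DP and compare two classes. Their proof is elementary too, but it uses a single $\varepsilon>0$ and needs privacy in both directions. Its conclusion is weaker than Theorem 4.1 even after optimizing $\varepsilon$ (Example 2). Lyu et al. [5, Proposition 2.1] obtain the sharper comparison under $f$-DP, using one test for the top class and one for a competitor. We use the same two tests and bound them directly by the profile.

**Certification via Divergences.** For additive noise, Zhang et al. [6, Theorem 1] derive our one-test bound, with multiplier $\lambda=e^{-\varepsilon}$, and also discuss several classes. They reach it by optimizing over classifiers, forming a Lagrangian and exchanging a minimum with a maximum. Inequality (2) below is the pointwise estimate behind that calculation. Dvijotham et al. [7] certify by a convex program with $f$-divergence constraints and show that hockey-stick divergences give tight certificates. Rose and Oprea [8] apply that program to backdoor attacks. Our proof does not formulate an optimization problem over classifiers or distributions.

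**Privacy Profiles and $f$-DP.** The description of DP by hockey-stick divergences and profiles comes from [12, 13]. The view of $(\varepsilon,\delta)$-guarantees as lines bounding a region of testing errors is due to work including [11, 4], and is recalled in [1, Appendix C]. Dong et al. [4] prove the equivalence with $f$-DP in the symmetric case. Conversions without symmetry also appear in [9] and [10, Appendix A]. Appendix B applies this geometric view to the errors of all neighboring pairs at once.

## 3 Background and Preliminaries

**Randomized Mechanisms.** A mechanism $\mathcal M$ assigns to each input $X$ a probability measure $\mathcal M(X)$ on a measurable space $\mathcal Z$. For backdoor attacks, $X$ consists of a training set and a test point. A *test* is a measurable function $\phi:\mathcal Z\to[0,1]$. We abbreviate $\mathbb E_{z\sim\mathcal M(X)}[\phi(z)]$ to $\mathbb E_X[\phi]$.

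**Smoothed Classifier.** Tests $\phi_1,\dots,\phi_C$ with $\sum_c\phi_c=1$ define the classifier $g(X)=\arg\max_c\mathbb E_X[\phi_c]$. This covers both hard and soft base classifiers.

**Privacy Profiles.** Let $\approx$ be a nonempty relation on inputs, not necessarily symmetric. For a pair $X\approx X'$, let $m$ and $m'$ be the densities of $\mathcal M(X)$ and $\mathcal M(X')$ with respect to a common measure $\mu$, such as their sum. The privacy profile is

$$
\delta(\varepsilon)=\sup_{X\approx X'}\int(m-e^{\varepsilon}m')_+\,d\mu\;\in[0,1],\qquad\varepsilon\in\mathbb R .
$$

**Tradeoff Functions.** These play no part in Theorem 4.1 or its proof. A *tradeoff function* is a convex, continuous, non-increasing map $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$. The mechanism is *$f$-DP* if $f(\mathbb E_X[\phi])\le1-\mathbb E_{X'}[\phi]$ for all $X\approx X'$ and all tests $\phi$. We write $f^{-1}(\beta)=\inf\{\alpha\in[0,1]:f(\alpha)\le\beta\}$. The conjugate of a function $k$ on $[0,1]$ is $k^*(s)=\sup_{\beta\in[0,1]}(s\beta-k(\beta))$.

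## 4 Randomized Smoothing Directly from Privacy Profiles

**Basic Setup.** As in [1], the threat model is the symmetric relation $\approx_\rho$ of being within distance $\rho$. It is the union of relations $\approx_{\rho_1},\dots,\approx_{\rho_N}$, which may overlap and may be asymmetric. Let $\delta_i$ be the profile of $\mathcal M$ for $\approx_{\rho_i}$.

**Theorem 4.1** ([1, Theorem 4.1]). *Let $c_1$ and $c_2$ be the most likely and second most likely classes at $X$. Let $p_1,p_2\in[0,1]$ satisfy $\mathbb E_X[\phi_{c_1}]\ge p_1>p_2\ge\mathbb E_X[\phi_{c_2}]$. If*

$$
\min_{1\le i\le N}\Big[\sup_{\varepsilon\in\mathbb R}e^{-\varepsilon}\big(p_1-\delta_i(\varepsilon)\big)+\sup_{\varepsilon\in\mathbb R}e^{-\varepsilon}\big(1-p_2-\delta_i(\varepsilon)\big)\Big]>1,\tag{1}
$$

*then $g(X')=g(X)$ for every $X'\approx_\rho X$.*

We write suprema where [1] writes maxima, so attainment is not assumed.

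The first supremum is a lower bound on the probability of voting for $c_1$ after the attack. The second is a lower bound on the probability of *not* voting for a given competitor. If they sum to more than one, $c_1$ beats that competitor. Appendix A gives the proof.

**Why asymmetry causes no difficulty.** One could bound a competitor's probability from above by exchanging $X$ and $X'$, as in [2]. That would require the profile of the reversed relation. Bounding the complementary test from below keeps the clean input in the first position throughout.

**Connection to $f$-DP.** The primal–dual equivalence now serves only to interpret condition (1).

**Definition 4.2** (Optimal Tradeoff Function [1]). A tradeoff function $f$ is *optimal* for $(\mathcal M,\approx)$ if it is the pointwise largest tradeoff function for which $\mathcal M$ is $f$-DP.

**Theorem 4.3** ([1, Theorem 4.3]). *Let $\delta$ be the profile of $\mathcal M$ for a nonempty relation $\approx$. The optimal tradeoff function $f$ exists, and*

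$$
\begin{aligned}
\text{(Dual to Primal)}\qquad f(\alpha)&=\sup_{\varepsilon\in\mathbb R}e^{-\varepsilon}\big(1-\delta(\varepsilon)-\alpha\big),\\
\text{(Primal to Dual)}\qquad \delta(\varepsilon)&=1+(f^{-1})^*(-e^{\varepsilon}).
\end{aligned}
$$

The proof is in Appendix B. If $f_i$ is the optimal tradeoff function for $\approx_{\rho_i}$, condition (1) therefore says that $f_i(1-p_1)+f_i(p_2)>1$ for every $i$. This is the strict form of the condition of [5], imposed on each piece.

## 5 Applying the Certificate

The proof of Theorem 4.1 uses $\delta_i(\varepsilon)$ only as an upper bound on $\int(m-e^\varepsilon m')_+\,d\mu$ for pairs that start at the given input $X$. Any such bound can replace it, including the output of a numerical accountant for a composed training–test mechanism. Two suitable values of $\varepsilon$ per piece suffice to verify (1).

**Example 1: Partition Aggregation.** Split the training set into $K$ parts and let $\mathcal M$ select one uniformly. If an attack alters at most $R$ parts, then $\delta(0)\le R/K$. Taking $\varepsilon=0$ in both terms of (1) certifies the prediction whenever $p_1-p_2>2R/K$. Up to tie-breaking, this is the margin condition of Deep Partition Aggregation [14].

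**Example 2: Comparison with a Single $(\varepsilon,\delta)$-Guarantee.** Consider two mutually neighboring inputs with output distributions $(\frac23,\frac13)$ and $(\frac13,\frac23)$. Let $p_1=\frac45$ and $p_2=\frac15$. With $t=e^\varepsilon$, the profile is

$$
\delta(\varepsilon)=\tfrac13(2-t)_++\tfrac13(1-2t)_+ .
$$

At $t=\frac12$ both terms of (1) equal $\frac35$, so Theorem 4.1 applies.

The condition of [2, Proposition 1] is $p_1>t^2p_2+(1+t)\delta(\varepsilon)$ for some $t>1$. Its right side minus its left side is $(2-t)(2t-1)/15\ge0$ for $1<t\le2$, and $(t^2-4)/5\ge0$ for $t\ge2$. So that condition fails for every $\varepsilon>0$.

## 6 Conclusion

The privacy-profile certificate of Saxena et al. follows from two applications of the inequality $\phi u\le u_+$, valid for $\phi\in[0,1]$ and $u\in\mathbb R$. Multiple classes, soft predictions and asymmetric decompositions need no further argument.

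**Limitations.** We simplify the proof and leave the certified region unchanged. The underlying inequality is standard. Computing profiles for particular mechanisms, such as DP-SGD, and showing that they are attained are separate questions that we do not address.

## Appendix A: Certifying Robustness via Privacy Profiles

**Proof of Theorem 4.1.** Let $X'$ be within distance $\rho$ of $X$, and choose $i$ with $X\approx_{\rho_i}X'$. For every test $\phi$ and every $\varepsilon\in\mathbb R$, the bounds $0\le\phi\le1$ give

$$
\mathbb E_X[\phi]-e^{\varepsilon}\,\mathbb E_{X'}[\phi]=\int\phi\,(m-e^{\varepsilon}m')\,d\mu\;\le\;\int(m-e^{\varepsilon}m')_+\,d\mu\;\le\;\delta_i(\varepsilon).\tag{2}
$$

Hence $\mathbb E_{X'}[\phi]\ge\sup_\varepsilon e^{-\varepsilon}(\mathbb E_X[\phi]-\delta_i(\varepsilon))$.

Let $c\ne c_1$. At $X$, the tests $\phi_{c_1}$ and $1-\phi_c$ have expectations at least $p_1$ and $1-p_2$, respectively. Adding their bounds and using (1),

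$$
\mathbb E_{X'}[\phi_{c_1}]+1-\mathbb E_{X'}[\phi_c]\;\ge\;\sup_{\varepsilon}e^{-\varepsilon}\big(p_1-\delta_i(\varepsilon)\big)+\sup_{\varepsilon}e^{-\varepsilon}\big(1-p_2-\delta_i(\varepsilon)\big)\;>\;1 .
$$

So $\mathbb E_{X'}[\phi_{c_1}]>\mathbb E_{X'}[\phi_c]$ for every $c\neq c_1$, and $g(X')=c_1=g(X)$. ∎

## Appendix B: Equivalence of $f$-DP and Privacy Profiles via Supporting Lines

**Proof of Theorem 4.3.** Collect the errors of all tests on all neighboring pairs:

$$
S=\big\{\big(\mathbb E_X[\phi],\,1-\mathbb E_{X'}[\phi]\big):\ X\approx X',\ \phi\text{ a test}\big\}\subseteq[0,1]^2 .
$$

Say that a function $h$ *lies below* $S$ if $h(\alpha)\le\beta$ for all $(\alpha,\beta)\in S$. For a tradeoff function $h$, this means exactly that $\mathcal M$ is $h$-DP.

The first inequality in (2) is an equality for the indicator of $\{m>e^\varepsilon m'\}$. Thus $\delta(\varepsilon)$ is the supremum of $\mathbb E_X[\psi]-e^\varepsilon\mathbb E_{X'}[\psi]$ over all pairs $X\approx X'$ and all tests $\psi$. Substituting $\psi=1-\phi$ gives

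$$
1-\delta(\varepsilon)=\inf_{(\alpha,\beta)\in S}\,(\alpha+e^{\varepsilon}\beta).\tag{3}
$$

Every line of negative slope has the form $\alpha\mapsto e^{-\varepsilon}(b-\alpha)$. By (3), it lies below $S$ if and only if $b\le1-\delta(\varepsilon)$. Therefore

$$
f(\alpha):=\sup_{\varepsilon\in\mathbb R}e^{-\varepsilon}\big(1-\delta(\varepsilon)-\alpha\big)
$$

is the supremum of all lines of negative slope that lie below $S$. In particular, $f$ lies below $S$.

*(Tradeoff function.)* Constant tests show that $(\alpha,1-\alpha)\in S$, so $f(\alpha)\le1-\alpha$. Letting $\varepsilon\to\infty$ gives $f\ge0$. As a supremum of decreasing lines, $f$ is convex, non-increasing and lower semicontinuous. It is continuous on $(0,1)$ by convexity, at $0$ by monotonicity and lower semicontinuity, and at $1$ because $0\le f(\alpha)\le1-\alpha$.

*(Dual to Primal.)* Let $h$ be a tradeoff function lying below $S$, and let $\alpha_0\in(0,1)$. If $h(\alpha_0)=0$, then $h(\alpha_0)\le f(\alpha_0)$. Otherwise, take a supporting line $\ell\le h$ at $\alpha_0$. It lies below $S$, and its slope is negative because $\ell(1)\le h(1)=0<\ell(\alpha_0)$. Hence $h(\alpha_0)=\ell(\alpha_0)\le f(\alpha_0)$. Continuity extends $h\le f$ to the endpoints, so $f$ is optimal.

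*(Primal to Dual.)* Let $E=\{(\alpha,\beta)\in[0,1]^2:f(\alpha)\le\beta\}$. The definitions of the conjugate and the inverse give

$$
-(f^{-1})^*(-e^{\varepsilon})=\inf_{\beta\in[0,1]}\big(f^{-1}(\beta)+e^{\varepsilon}\beta\big)=\inf_{(\alpha,\beta)\in E}\,(\alpha+e^{\varepsilon}\beta).
$$

Since $S\subseteq E$, this infimum is at most $1-\delta(\varepsilon)$ by (3). It is also at least $1-\delta(\varepsilon)$, because every point of $E$ satisfies $\beta\ge f(\alpha)\ge e^{-\varepsilon}(1-\delta(\varepsilon)-\alpha)$. Therefore $\delta(\varepsilon)=1+(f^{-1})^*(-e^\varepsilon)$. ∎
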